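# Quantile regression with fixed effects: a short proof of asymptotic normality

Claude

*Autonomous unpublished manuscript*

**Abstract**

An elementary proof is given of Koenker's limit theorem for the slope of a quantile regression with $n$ individual effects and $m$ observations per individual. The setting is a single quantile, independent responses that need not be identically distributed, bounded fixed covariates, and uniform smoothness and nondegeneracy conditions. The cost of estimating the effects is controlled by exchanging one observation with an independent copy. The centered Gaussian limit is obtained whenever $n/m\to0$, and hence under the original condition $n^a/m\to0$ for every $a\ge1$. For $0<a<1$ an example shows that the original statement is false. We prove that it becomes true after a nonrandom recentering of order $1/m$.

*AMS subject classifications:* 62J05; 62E20; 62G30

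*Keywords:* Quantile regression; Fixed effects; Incidental parameters; Convexity; Stability

## 1. Introduction

Least squares disposes of individual effects by subtracting means. Quantile regression has to estimate them, and each of the $n$ estimates leaves a nonsmooth error in the score for the slope. With $m$ observations per individual these errors are of order $m^{1/4}$, while the score is of order $\sqrt{mn}$. Adding their absolute values therefore works only if $n^2/m\to0$. How little needs to be known about sample quantiles to see that the errors largely cancel?

Koenker [10, Theorem 1] stated that the slope estimator has a centered Gaussian limit if $n^a/m\to0$ for some $a>0$, arguing from Bahadur representations of the estimated effects. Kato et al. [9] proved such a result for $n^2(\log n)^3/m\to0$ by empirical process methods. Galvao et al. [5] reached $n(\log m)^2/m\to0$ by treating the means and variances of the errors separately.

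The closest work is that of Arellano et al. [1] and Chiang and Wu [3]. They concentrate out the effects, average the errors over individuals at a nonrandom slope, and finish by convexity. We borrow this outline. For observations that are independent and identically distributed within individuals, they compute the mean error from beta integrals for covariates ordered by their residuals. A separate analysis controls the fluctuations. They also obtain an explicit bias of order $1/m$, which we do not seek.

Here both calculations are replaced by the proposition of Section 2.2, whose proof consists of one exchange of variables and some counting. It applies directly to the fixed design and heterogeneous distributions of [10]. The only other probabilistic tools needed for Theorem 1 are Hoeffding's inequality, the convexity lemma and the central limit theorem. We use no Bahadur representation, empirical process bound or distribution theory for concomitants of order statistics.

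Under conditions A1–A3 below, Theorem 1 establishes Koenker's conclusion for $n/m\to0$. His growth condition cannot be read as allowing every positive exponent: Section 4 gives a counterexample with $n=m$. Theorem 2, which is not needed for Theorem 1, shows that under A1–A3 only the centering can fail, whatever the exponent $a>0$.

## 2. Models and methods

Fix $\tau\in(0,1)$ and write
$$y_{ij}=\alpha_i+x_{ij}^\top\beta+u_{ij},\qquad j=1,\dots,m,\quad i=1,\dots,n.$$
The covariates $x_{ij}\in\mathbb R^p$ are fixed, or conditioned upon. The $u_{ij}$ are independent and have densities. Their distribution functions satisfy $F_{ij}(0)=\tau$ and $f_{ij}=F_{ij}'(0)>0$. Everything but $p$ and $\tau$ may depend on $(m,n)$. The estimator $(\hat\alpha,\hat\beta)$ is any measurable solution of
$$\min_{(\alpha,\beta)}\sum_{i,j}\rho_\tau(y_{ij}-\alpha_i-x_{ij}^\top\beta),\qquad \rho_\tau(u)=u(\tau-I(u<0)).$$

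### 2.1. Concentrating out the fixed effects

Put $\bar f_i=m^{-1}\sum_jf_{ij}$, $\bar x_i=(m\bar f_i)^{-1}\sum_jf_{ij}x_{ij}$ and $\tilde x_{ij}=x_{ij}-\bar x_i$, so that
$$\sum_jf_{ij}\tilde x_{ij}=0\quad\text{for every } i.\tag{2.1}$$
The individual effects absorb this centering. Hence $\hat\beta-\beta$ minimizes
$$V(b)=\sum_i\min_s\sum_j\rho_\tau(w_{ij}-s),\qquad w_{ij}=u_{ij}-\tilde x_{ij}^\top b.$$
As a partial minimum of a jointly convex function, $V$ is convex.

Let $k=\lceil\tau m\rceil$. The $i$th inner minimum is attained at the $k$th smallest of $w_{i1},\dots,w_{im}$, which we denote by $q_i=w_{iJ_i}$. In the absence of ties its value is
$$\sum_jw_{ij}\,[\tau-I(w_{ij}\le q_i)]+(k-\tau m)q_i,$$
and the ordering of the $w_{ij}$ is locally constant in $b$. Differentiating,
$$\nabla V(b)=\sum_{i,j}\tilde x_{ij}[I(w_{ij}\le0)-\tau]+\sum_iR_i(b),\tag{2.2}$$
where
$$R_i(b)=\sum_j\tilde x_{ij}[I(w_{ij}\le q_i)-I(w_{ij}\le0)]-(k-\tau m)\tilde x_{iJ_i}.\tag{2.3}$$
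At a nonrandom $b$ there are almost surely no ties. On any line through that point ties then occur only finitely often, so (2.2) may be integrated along the line.

The first sum in (2.2) is an ordinary quantile regression score. The independent vectors $R_i(b)$ are the errors mentioned in the introduction.

### 2.2. Replacing one observation

**Proposition.** *Let $w_1,\dots,w_m$ be independent with continuous distribution functions $G_1,\dots,G_m$, and let $q$ be the $k$th smallest of them. For constants $|v_j|\le1$ put*
$$T=\sum_jv_j[I(w_j\le q)-I(w_j\le0)],\qquad B=\sum_jv_j[G_j(q)-G_j(0)],$$
*and $K=|k-\sum_jI(w_j\le0)|$. Then*
$$|ET-EB|\le1,\qquad ET^2\le EB^2+8EK+6.$$

**Proof.** Take an independent copy $w_1',\dots,w_m'$ of the sample. Almost surely there are no ties. A superscript $(j)$ will mean that a quantity is recomputed with $w_j'$ in place of $w_j$. Put
$$d_j=I(w_j\le q)-I(w_j\le0),\qquad d_j^*=I(w_j\le q^{(j)})-I(w_j\le0).$$
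For any bounded function $U$ of the original sample, exchanging $w_j$ and $w_j'$ in the $j$th term gives
$$E[BU]=\sum_jv_jE\big[(I(w_j'\le q)-I(w_j'\le0))\,U\big]=E\sum_jv_jd_j^*U^{(j)}.\tag{2.4}$$
Replacing an observation that lies above $q$ cannot raise the $k$th smallest value, and replacing one that lies below $q$ cannot lower it. So $d_j^*=d_j$ unless $w_j=q$, and
$$\sum_j|d_j^*-d_j|\le1.$$
Taking $U=1$ in (2.4) proves the first assertion.

The nonzero $d_j$ share a sign, so $|T|\le\sum_j|d_j|=K$ and $\sum_j|d_j^*|\le K+1$. Also $|T^{(j)}-T|\le3$: a replacement moves at most one index into, and one out of, the set of the $k$ smallest, and it alters at most one of the indicators $I(w_l\le0)$. Therefore
$$\sum_jv_jd_j^*T^{(j)}=T^2+T\sum_jv_j(d_j^*-d_j)+\sum_jv_jd_j^*(T^{(j)}-T)\ge T^2-K-3(K+1).$$
Taking $U=T$ in (2.4) gives $ET^2\le E[BT]+4EK+3$. Now use $2BT\le B^2+T^2$. □

The exchange (2.4) is a standard device in the stability theory of learning algorithms; see Bousquet and Elisseeff [2] and, for earlier second moment bounds, Devroye and Wagner [4]. The insensitivity of a fitted quantile to observations on either side of it is classical, see Koenker and Bassett [11]. Related leave-one-out arguments for quantile regression appear in [1] and in Gibbs et al. [6]. For us the point is that the discontinuous statistic $T$ has been traded for $B$, whose linear term in $q$ will vanish by (2.1).

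## 3. Asymptopia revisited

Let $m,n\to\infty$, and write $\rightsquigarrow$ for convergence in distribution. Let $X$ have rows $x_{ij}^\top$, let $Z$ be the $mn$ by $n$ matrix of individual indicators, and put $\Phi=\operatorname{diag}(f_{ij})$ and $\omega=\tau(1-\tau)$. With $A=m^{-1/2}[\,Z\;\;X/\sqrt n\,]$, define
$$D_0=\omega A^\top A,\qquad D_1=A^\top\Phi A.$$
The conditions are as follows.

**A1.** The $u_{ij}$ are as in Section 2, and on a fixed neighborhood of zero their densities have uniformly bounded derivatives.

**A2.** The eigenvalues of $D_0$ and $D_1$ are eventually at least some $c>0$, and the lower $p$ by $p$ block of $D_1^{-1}D_0D_1^{-1}$ converges to a matrix $\Sigma$.

**A3.** $\max_{i,j}\|x_{ij}\|<M$ for a constant $M$.

These are the conditions of [10] with their uniformity made explicit. There the derivatives are said to be bounded at the conditional quantiles, and the bound is used to control Taylor remainders, as in A1. The matrices are said to have positive definite limiting forms; since their dimension grows, we take this to mean A2. No uniform lower bound on the individual $f_{ij}$ and no moments of the response are required.

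Define also
$$\tilde D_0=\frac{\omega}{mn}\sum_{i,j}\tilde x_{ij}\tilde x_{ij}^\top,\qquad \tilde D_1=\frac1{mn}\sum_{i,j}f_{ij}\tilde x_{ij}\tilde x_{ij}^\top,\qquad W=\frac1{\sqrt{mn}}\sum_{i,j}\tilde x_{ij}[\tau-I(u_{ij}\le0)].$$

**Theorem 1.** *Suppose that* A1–A3 *hold and $n/m\to0$, as is the case if $n^a/m\to0$ for some $a\ge1$. Then*
$$\sqrt{mn}\,(\hat\beta-\beta)=\tilde D_1^{-1}W+o_p(1)\rightsquigarrow\mathcal N(0,\Sigma).$$

**Proof.** By A3 we may rescale the covariates so that $\|\tilde x_{ij}\|\le1$. The linear algebra of Lemma 1 below gives $\bar f_i\ge c$, $\tilde D_1\ge cI$ and $\tilde D_1^{-1}\tilde D_0\tilde D_1^{-1}\to\Sigma$. By A1 there is a constant $L$ such that
$$f_{ij}\le L,\qquad |F_{ij}(s)-\tau-f_{ij}s|\le Ls^2\quad\text{for all real } s.\tag{3.1}$$
Indeed, Taylor's theorem gives the second bound on a fixed interval $[-r,r]$, and the choice $s=r$ then bounds $f_{ij}$. For $|s|>r$ the left side of the second bound is at most $(r^{-2}+f_{ij}/r)s^2$.

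In Parts 1 and 2, $b$ is any nonrandom vector with $\|b\|\le m^{-1/2}$, and the growth condition is not used. Constants $C$ do not depend on $i,m,n$ or $b$.

*Part 1. One individual.* We show that
$$\|ER_i(b)\|\le C,\qquad E\|R_i(b)\|^2\le C\sqrt m.\tag{3.2}$$
Drop the index $i$, and apply the proposition with $v_j$ equal to a given coordinate of $\tilde x_j$. By (2.3), the same coordinate of $R(b)$ differs from $T$ by at most one. So it suffices to prove $EK\le C\sqrt m$ and $EB^2\le C$.

Here $G_j(s)=F_j(s+\tilde x_j^\top b)$, which by (3.1) is within $2L(s^2+1/m)$ of $\tau+f_j\,(s+\tilde x_j^\top b)$. Write $N(s)=\sum_jI(w_j\le s)$. Summing over $j$ and using (2.1),
$$|EN(s)-\tau m-m\bar fs|\le2L(ms^2+1),\qquad |B|\le2L(mq^2+2).\tag{3.3}$$
Since $N(0)$ has variance at most $m/4$, we get $EK\le1+2L+\sqrt m/2$.

Let $s_0=c/(8L)$. For $m^{-1/2}\le s\le s_0$, (3.3) yields $EN(s)\ge\tau m+cms/2$ and $EN(-s)\le\tau m-cms/2$. But $|q|>s$ requires $N(s)<\tau m$ or $N(-s)\ge\tau m$. By Hoeffding's inequality [8], a sum of $m$ independent indicators deviates from its mean by at least $t$ in a given direction with probability at most $e^{-2t^2/m}$. Thus
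$$P(|q|>s)\le2e^{-c^2ms^2/2},\qquad m^{-1/2}\le s\le s_0.\tag{3.4}$$
So $Y=\sqrt m\min(|q|,s_0)$ satisfies $P(Y>y)\le2e^{-c^2y^2/2}$ for all $y\ge1$, and $EY^4\le C$. Finally $|B|\le C(1+Y^2)$, by (3.3) when $|q|\le s_0$ and by $|B|\le m$ otherwise. Hence $EB^2\le C$, proving (3.2).

*Part 2. Summing over individuals.* Put $\mu(b)=(mn)^{-1}E\nabla V(b)$. By (2.2),
$$\mu(b)=\frac1{mn}\sum_{i,j}\tilde x_{ij}[F_{ij}(\tilde x_{ij}^\top b)-\tau]+\frac1{mn}\sum_iER_i(b),\tag{3.5}$$
so (3.1) and (3.2) give
$$\|\mu(b)-\tilde D_1b\|\le C/m.\tag{3.6}$$
Moreover
$$\nabla V(b)+\sqrt{mn}\,W=\sum_{i,j}\tilde x_{ij}[I(u_{ij}\le\tilde x_{ij}^\top b)-I(u_{ij}\le0)]+\sum_iR_i(b).$$
The first sum has $mn$ independent terms with second moments at most $2L/\sqrt m$. The second has $n$ independent terms with second moments at most $C\sqrt m$. Each therefore has total variance at most $Cn\sqrt m$, and
$$\frac{\nabla V(b)}{\sqrt{mn}}=-W+\sqrt{mn}\,\mu(b)+\eta(b),\qquad E\|\eta(b)\|^2\le\frac C{\sqrt m}.\tag{3.7}$$

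*Part 3. Convexity.* Since $n/m\to0$, (3.6) shows that $b_{mn}=0$ satisfies
$$\sqrt{mn}\,\mu(b_{mn}+\delta/\sqrt{mn})=\tilde D_1\delta+o(1)\quad\text{uniformly for bounded }\delta.\tag{3.8}$$
The rest of the argument applies to any nonrandom $b_{mn}=O(1/m)$ with this property. Put $V_{mn}(\delta)=V(b_{mn}+\delta/\sqrt{mn})-V(b_{mn})$. For fixed $\delta$, the segment from $b_{mn}$ to $b_{mn}+\delta/\sqrt{mn}$ eventually lies in the ball $\|b\|\le m^{-1/2}$. Integrating (3.7) along it,
$$V_{mn}(\delta)=-\delta^\top W+\tfrac12\delta^\top\tilde D_1\delta+o_p(1),\tag{3.9}$$
because by Fubini's theorem the contribution of $\eta$ has mean absolute value $O(m^{-1/4})$.

We finish in the manner of Pollard [12] and Hjort and Pollard [7]. The convexity lemma of [12] states that if random convex functions on $\mathbb R^p$ converge pointwise in probability to a finite nonrandom function, then they converge in probability uniformly on compact sets. As $\tilde D_1$ is bounded, we may argue along subsequences on which it converges. Applied to $V_{mn}(\delta)+\delta^\top W$, the lemma makes (3.9) uniform on compact sets.

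The quadratic in (3.9) is minimized at $\delta^*=\tilde D_1^{-1}W=O_p(1)$, and on the sphere $\|\delta-\delta^*\|=\epsilon$ it exceeds its minimum by at least $c\epsilon^2/2$. With probability tending to one, $V_{mn}$ therefore exceeds $V_{mn}(\delta^*)$ on the whole sphere, and by convexity all its minimizers lie inside. Thus
$$\sqrt{mn}\,(\hat\beta-\beta-b_{mn})=\tilde D_1^{-1}W+o_p(1).$$
The leading term is a sum of independent centered vectors, uniformly of order $(mn)^{-1/2}$, with total covariance $\tilde D_1^{-1}\tilde D_0\tilde D_1^{-1}\to\Sigma$. Lindeberg's theorem completes the proof. □

It remains to supply the linear algebra. The block identity is Lemma 1 of [10], which we prove again by a change of basis.

**Lemma 1.** *If $D_1\ge cI$ with $c>0$, then $\bar f_i\ge c$ for all $i$, $\tilde D_1\ge cI$, and the lower block of $D_1^{-1}D_0D_1^{-1}$ is $\tilde D_1^{-1}\tilde D_0\tilde D_1^{-1}$.*

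**Proof.** The $\bar f_i$ are diagonal entries of $D_1$. Let $\bar X$ have rows $\bar x_i^\top$, and put
$$\Gamma=\begin{pmatrix}I_n&-\bar X/\sqrt n\\0&I_p\end{pmatrix},\qquad H_l=\Gamma^\top D_l\Gamma,\quad l=0,1.$$
Passing from $A$ to $A\Gamma$ replaces $x_{ij}$ by $\tilde x_{ij}$. So $H_l$ has lower block $\tilde D_l$, and $H_1$ is block diagonal by (2.1). The last $p$ rows of $\Gamma$ are $(0\;\;I_p)$. The remaining claims now follow from $H_1\ge c\,\Gamma^\top\Gamma$ and $D_1^{-1}D_0D_1^{-1}=\Gamma H_1^{-1}H_0H_1^{-1}\Gamma^\top$ by taking lower blocks. □

### 3.1. Asymptotics for an arbitrary exponent

The proof of Theorem 1 is now complete. One further estimate, modeled on the covariance argument behind the Cramér–Rao inequality, covers the whole range of the original growth condition.

**Theorem 2.** *Suppose that* A1–A3 *hold and $n^a/m\to0$ for some $a>0$, however small. Then there are nonrandom vectors $b_{mn}=O(1/m)$ such that*
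$$\sqrt{mn}\,(\hat\beta-\beta-b_{mn})\rightsquigarrow\mathcal N(0,\Sigma).$$

**Proof.** Keep the normalization above and take $m$ large. The gradient (2.2) is bounded and is almost surely constant near any given $b$, so $\mu$ is continuous. By (3.6), the map $b\mapsto b-\tilde D_1^{-1}\mu(b)$ sends the ball $\|b\|\le C/(cm)$ into itself. Brouwer's theorem gives a point $b_{mn}$ of that ball with $\mu(b_{mn})=0$. By Part 3 we need only verify (3.8).

On $\|b\|\le m^{-1/2}$ the first term of (3.5) has Jacobian $\tilde D_1+O(m^{-1/2})$, by A1. We claim that for $b,b'$ in this ball,
$$\|ER_i(b)-ER_i(b')\|\le Cm^{3/4}\|b-b'\|+Cm\,e^{-c^2\sqrt m/2}.\tag{3.10}$$
Given this, the error in (3.8) is $O(m^{-1/4}+\sqrt{mn}\,e^{-c^2\sqrt m/2})$. It tends to zero because $n$ is bounded by a power of $m$.

To prove (3.10), drop $i$ and let $R$ be one coordinate of (2.3), regarded as a function of $w_1,\dots,w_m$. Extend it to tied samples by breaking ties by index and reading $I(w_j\le q)$ as the indicator of rank at most $k$. Then $|R|\le m+1$. As in the proposition, changing one argument changes $R$ by at most $3+2=5$.

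Let $\epsilon=m^{-1/4}$, and let $\bar R$ be the value of $R$ when every $w_j$ is clipped to $[-\epsilon,\epsilon]$. Since $\bar R=R$ when $|q|<\epsilon$, (3.2) and (3.4) give
$$E|R-\bar R|\le Cm\,e^{-c^2\sqrt m/2},\qquad E\bar R^2\le C\sqrt m.$$
It therefore suffices to show that $\nabla_bE\bar R=O(m^{3/4})$.

With $h_j=\tilde x_j^\top b$, the law $\pi_j$ of the clipped $w_j$ has mass $F_j(h_j-\epsilon)$ at $-\epsilon$, mass $1-F_j(h_j+\epsilon)$ at $\epsilon$, and density $F_j'(h_j+s)$ in between. By A1 and dominated convergence it has a derivative $\dot\pi_j$ with respect to $h_j$ in total variation. Let $\phi_j(s)=I(s\le0)-G_j(0)$, and let $\Delta$ be the unit mass at $-\epsilon$ minus the unit mass at $\epsilon$. Again by A1,
$$\dot\pi_j=f_j\Delta+O(\epsilon),\qquad \phi_j\pi_j=\omega\Delta+O(\epsilon)$$
in total variation. Thus $\dot\pi_j-(f_j/\omega)\phi_j\pi_j$ has total variation $O(\epsilon)$, and its total mass is zero. Since $R$ varies by at most 5 in its $j$th argument, integrating that argument against this measure gives $O(\epsilon)$. Differentiating the product of the $\pi_j$, we obtain
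$$\nabla_bE\bar R=E\Big[\bar R\sum_j\frac{f_j}{\omega}\,\tilde x_j\,\phi_j(w_j)\Big]+O(m\epsilon).$$
The sum has independent, centered, bounded terms. By the Cauchy–Schwarz inequality the expectation is $O(m^{1/4}m^{1/2})$, and $m\epsilon=m^{3/4}$ as well. □

## 4. An example

A bias at $n\asymp m$ is established for randomly sampled covariates in [1,3]. The proposition gives a quick verification within the fixed design conditions used here.

**Theorem 3.** *There is a model satisfying* A1–A3, *with $p=1$, $\tau=1/2$, $m$ even and $\Sigma>0$, in which $\liminf P(\hat\beta<\beta)>1/2$ whenever $\liminf n/m>0$. In particular the centered Gaussian limit fails for $n=m$, although then $n^a/m\to0$ for every $a<1$.*

**Proof.** Let $x_{ij}=1$ for $j\le m/2$ and $x_{ij}=2$ otherwise, and let $y_{ij}=\alpha_i+x_{ij}e_{ij}$. Take the $e_{ij}$ independent with a common smooth positive density having bounded derivative, and with distribution function equal to $\frac12+s-54s^2$ near zero. Then $\beta=0$, $f_{ij}=1/x_{ij}$, $\bar f_i=3/4$, and $\tilde x_{ij}$ is $-1/3$ or $2/3$.

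Conditions A1 and A3 are immediate. The quadratic form of $D_1$ at $(z_1,\dots,z_n,b)$ is
$$\sum_i\Big[\tfrac12(z_i+b/\sqrt n)^2+\tfrac14(z_i+2b/\sqrt n)^2\Big],$$
which is at least a fixed positive multiple of $\sum_iz_i^2+b^2$. Also $D_0\ge D_1/4$, $\tilde D_0=5/72$ and $\tilde D_1=1/6$. So A2 holds with $\Sigma=5/2$.

Consider one individual at $b=0$. Since $k=\tau m$, we have $R_i(0)=T$. The event $\sqrt m\,q\le z$ is the event $N(z/\sqrt m)\ge m/2$, and this count has mean $m/2+3z\sqrt m/4+O(1)$ and variance $m/4+O(1)$. Hence $\sqrt m\,q\rightsquigarrow\mathcal N(0,4/9)$. For $q$ near zero,
$$B=-54q^2\sum_j\tilde x_j/x_j^2=\tfrac92mq^2,$$
so $B\rightsquigarrow2\chi_1^2$. Part 1 showed that $EB^2$ is bounded, so $EB\to2$. The proposition then gives $\liminf ET\ge1$. By (3.7),
$$V'(0)/\sqrt{mn}=-W+\sqrt{n/m}\;ET+o_p(1),\qquad W\rightsquigarrow\mathcal N(0,5/72).$$
Thus $\liminf P(V'(0)>0)>1/2$. By convexity, $V'(0)>0$ forces $\hat\beta<\beta$. □

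## 5. Extensions

We have treated the unpenalized estimator at a single quantile. The penalized estimator for several quantiles, the subject of the second theorem of [10], is not covered. The centering in Theorem 2 depends on the unknown distributions, so inference with $n$ comparable to $m$ or larger still calls for a bias correction. Such corrections are developed under other sampling and smoothness assumptions in [1,3]. Finally, the exchange (2.4) relies on independence within individuals, and it would be useful to know whether an equally short argument is available under serial dependence.
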